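# The Optimal Small-Noise Tracking Error of Fully Actuated Switched Euler–Lagrange Systems Under Randomly Timed Transitions

Claude

*Autonomous unpublished manuscript*

**Abstract**—An aerial manipulator changes its dynamics whenever it grasps or releases a payload. Experiments suggest that an adaptive controller tracks better if it is told when this happens. We determine how much better the best controller can be. We consider fully actuated switched Euler–Lagrange systems that start on the reference, have no input limits, and whose state is measured in white noise of intensity $\varepsilon^2$. The $K$ transitions occur at uniformly random instants of a fixed horizon, with average spacing $\vartheta$ and $K\le\varepsilon^{-\beta}$ for some $\beta<2/3$. The forces needed along the reference lie in a known nondegenerate family of dimension $D$. If the switching signal is hidden, the least integrated squared error attainable with high probability is asymptotic, as $\varepsilon\to0$, to
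$$2\varepsilon^2\Big(D\ln\frac1\varepsilon+K\ln\frac{\vartheta^{3/2}}{\varepsilon}\Big).$$
If the signal is observed, $K$ is fixed and $D\ge1$, exactly the second term disappears. The lower bounds cover all well-posed causal controllers. The matching controller needs the force family and bounds on the inertia, but no model of the inertial couplings.

**Index Terms**—Adaptive control, Aerial manipulator, Dwell time, Performance limits, Switching control.

## I. Introduction

Pick-and-place tasks take an aerial manipulator through regimes with different weights, inertias and vehicle–arm couplings. Yadav et al. [1] model these regimes as a switched Euler–Lagrange (EL) system and give each regime its own adaptive gains. In their experiments, this roughly halves the root mean square (RMS) error in most coordinates, relative to a non-switched version of the same design.

That comparison concerns two particular controllers. A controller that is not told the regime could still infer it from the motion. It is therefore unclear how much of the advantage is intrinsic, and how it depends on the dwell time and on the unknown couplings.

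### A. Related Works and Motivation

Adaptive designs for uncertain EL systems such as [1]–[3] aim at uniform ultimate boundedness, in the switched case under an average dwell-time (ADT) condition [4]. They give no lower bounds. With exact measurements and unlimited gain the error can be made arbitrarily small, so a lower bound needs a limited resource. Here that resource is sensor accuracy, which [1] examines by simulation.

Sharp logarithmic laws are known in neighbouring problems. Lai [5] and Guo [6] obtained them for time-invariant linear self-tuning regulators. Rissanen [7] found the coding cost of an unknown parameter, and Merhav [8] that of an unknown change point. Khasminskii and Zeitouni [9] treated small-noise filtering of a Markov chain. These are the closest precedents for our formula.

For unknown switched or time-varying linear plants, regret bounds appear in [10], [11]. Information-theoretic control limits based on the Gaussian channel identity of [12] are developed in [13], including for nonlinear plants. To our knowledge, none of these works gives matching constants for an unknown nonlinear switched plant with noisy sensors.

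The difficulty is that the inertia multiplies the input. It is an unknown function of the configuration, and it jumps at instants that may be hidden. The controller therefore cannot simply subtract its own action from the measurements and solve a filtering problem.

We borrow four ideas:

- the generalized momentum balance [14];
- defensive forecasting [15], in which one acts so that a pool of bettors cannot gain;
- the linear weight update of [16];
- the use of metric entropy in minimax bounds [17].

Tracking a weighted average of predicted trajectories also appears in online linear control [18].

### B. Contributions of This Study

Under the model of Section II, which treats the generalized force as the input and the switching instants as random, we prove the following small-noise results.

- For finite-dimensional nondegenerate force families, we find the optimal error under hidden switching, with its constant. It depends on the plant class only through $D$. The number of transitions may grow as fast as $\varepsilon^{-\beta}$, $\beta<2/3$.
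- For the same families and a fixed number of transitions, we find the exact value of the switching signal. Each hidden transition costs as much as one unknown parameter.
- We construct a controller that approaches these limits. For fixed $K$, its input is bounded by a power of $\ln(1/\varepsilon)$.
- For fixed $K$ and arbitrary bounded disturbances, we show that the optimal order is $\varepsilon^{4/3}$ whether or not the signal is observed.

## II. System Dynamics and Problem Formulation

We write $|\cdot|$ for the Euclidean or induced norm, $\|\cdot\|_t$ for the $L^2(0,t)$ norm, and $\|\cdot\|=\|\cdot\|_T$, where $T$ is the fixed horizon. The positive constants $c,C$ may change from line to line. They do not depend on $\varepsilon$, the plant, the switching instants or the noise. All $o(\cdot)$ terms refer to $\varepsilon\to0$ and are uniform in the same sense.

### A. Switched Model

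Let $\chi\in\mathbb R^n$ collect the generalized coordinates. For an aerial manipulator these are the vehicle position, the attitude and the joint angles. Given a reference $\chi_d\in C^2[0,T]$, put
$$e=\chi-\chi_d,\qquad \xi=(e,\dot e),\qquad s=\dot e+e .$$
The dynamics are
$$M_\sigma(\chi)\ddot\chi+\boldsymbol C_\sigma(\chi,\dot\chi)\dot\chi+g_\sigma(\chi)+d_\sigma(t)=\tau,\qquad \xi(0)=0, \tag{1}$$
where $\sigma(t)\in\{1,\dots,N\}$ and $N\ge2$ is fixed. As in the stability analysis of [1], the whole generalized force $\tau$ is the input.

At a switching instant $t_k$, the configuration is continuous and
$$\dot e(t_k)=\Gamma_{\sigma(t_k)}(\chi)\,\dot e(t_k^-).$$
The model of [1] has $\Gamma_i=I$. An inelastic grasp of a payload moving with the reference has $\Gamma=M_{\rm new}^{-1}M_{\rm old}$.

A *plant* is a list $(M_i,\boldsymbol C_i,g_i,d_i,\Gamma_i)_{i\le N}$. It belongs to a nonempty class $\mathcal P$ whose members satisfy the following with common bounds.

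**Property 1.** $M_i$ is symmetric, $0<\underline mI\le M_i\le\overline mI$, and $\dot M_i-2\boldsymbol C_i$ is skew-symmetric.

**Property 2.** $\boldsymbol C_i$ is linear in $\dot\chi$. Its coefficients, $M_i$ and $g_i$ are $C^1$ and bounded by $\bar c$, together with their first derivatives. The functions $d_i$ and $\Gamma_i$ are measurable and bounded by $\bar c$.

By the kinetic energy estimate, every integrable input gives a solution on $[0,T]$. The force that regime $i$ needs along the reference is
$$f_i(t)=M_i(\chi_d)\ddot\chi_d+\boldsymbol C_i(\chi_d,\dot\chi_d)\dot\chi_d+g_i(\chi_d)+d_i(t).$$
Let $\mathcal F$ be the set of tuples $f=(f_1,\dots,f_N)$ arising from $\mathcal P$. The sharp result needs one more property.

**Property 3 (Nondegenerate force family).** $\mathcal F$ is a compact convex set of continuous functions, of finite dimension $D\ge0$. For all $f,f'\in\mathcal F$:

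(a) if $f_i-f_i'$ vanishes on an interval, it vanishes identically;

(b) if regime $i'$ follows regime $i$, then $f_{i'}(t)\ne f_i(t)$ for all $t$.

**Remark 1 (Uncertainty).** Property 3 concerns only the force along the reference. At hover with constant disturbances, every $f_i$ is a constant vector, so $D\le Nn$ even if $M_i,\boldsymbol C_i,g_i$ have no known structure. Condition (a) holds for analytic forces. Condition (b) says that each transition changes the load.

### B. Switching Signal and Measurements

The instants $t_1<\dots<t_K$ are $K\ge N-1$ independent uniform points of $[0,T]$, put in increasing order. The regimes are visited cyclically:
$$\sigma(t)=1+\big(\#\{k:t_k\le t\}\bmod N\big).$$
Any prescribed finite sequence of regimes can be written this way with $N=K+1$. We call $\vartheta=T/K$ the average dwell time, and we allow $K$ to depend on $\varepsilon$.

The sensors return
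$$dz=\xi\,dt+\varepsilon\,dB,\qquad z(0)=0, \tag{2}$$
where $B$ is a standard Brownian motion in $\mathbb R^{2n}$, independent of the instants.

**Definition 1.** A *blind* controller is a measurable causal map from continuous paths $z$ to integrable inputs $\tau$. An *informed* controller may also depend causally on $\sigma$. In both cases the closed loop must have a unique solution, determined on each interval $[0,t)$ by $\sigma$ and $B$ on that interval. The design may use $\mathcal P,\chi_d,T,K$ and $\varepsilon$.

**Definition 2.** A budget $J(\varepsilon)$ is *attainable* if some family of controllers, indexed by $\varepsilon$, satisfies
$$\inf_{\mathcal P}\Pr\big(\|\xi\|^2\le J\big)\to1 .$$
It is *unattainable* if this infimum tends to $0$ for every family. We call $J^*$ the *optimal error* if, for every $\delta\in(0,1)$, the budget $(1+\delta)J^*$ is attainable and $(1-\delta)J^*$ is unattainable.

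*Control Problem:* Find the optimal errors of blind and informed controllers, and design controllers that approach them.

## III. Proposed Switched Adaptive Control Design

### A. Control and Adaptive Laws

The controller keeps a finite list of hypotheses, each of which predicts $s$. It chooses the input so that the weighted prediction is zero.

The design parameters are $H>0$ and a resolution $\eta>0$. Put
$$L=\ln\frac1\varepsilon,\qquad \omega=\lceil L^{1/4}\rceil,\qquad E=\varepsilon^2H,\qquad R=\omega^2K\sqrt E,$$
$$a=E^{1/3}+R,\qquad h=\frac{T}{\lceil Ta^2L^4/\varepsilon^2\rceil},\qquad U=\frac{La}{h}.$$
We always require, for some fixed $\kappa>0$ and all small $\varepsilon$,
$$H\ge\kappa KL,\qquad K\sqrt E\le\varepsilon^\kappa. \tag{3}$$
The interval $[lh,(l+1)h)$ is called *step* $l$.

Let $BV(R)$ be the set of functions $[0,T]\to\mathbb R^n$ that vanish at $0$ and have total variation at most $R$. For $0<r\le R$, every subset of $BV(R)$ contains an $r$-net in $L^2$ with at most $\exp(CR/r)$ elements. This is the classical entropy bound for monotone functions [19, Thm. 2.7.5], applied to the monotone parts of each coordinate.

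A *hypothesis* $j$ consists of four items.

1. A tuple $f'$ from a finite $\eta$-net $\mathcal F'\subset\mathcal F$ for the distance $\max_{i,t}|\int_0^t(f_i-f_i')|$.
2. A signal $\sigma'\in\Sigma$. In the informed design, $\Sigma=\{\sigma\}$. In the blind design, $\Sigma$ consists of the cyclic signals whose $K$ instants are multiples of $\sqrt E$ in $[0,T]$, with repetitions allowed.
3. An offset $v\in\mathcal V$, where $\mathcal V$ is such a net, with $r=\sqrt E/\omega$, for the members of $BV(R)$ that are constant on each step.
4. A table assigning a matrix to each regime and each of $\omega$ equal blocks of $[0,T]$. The matrices come from a minimal $(1/\omega)$-net of $\{W=W^\top:I/\overline m\le W\le I/\underline m\}$.

On step $l$, let $W_j$ be the table entry for regime $\sigma'(lh)$ and the block containing $lh$. Define the predicted and the applied impulses
$$\Psi_j(t)=\int_0^t f'_{\sigma'(u)}(u)\,du+v(t),\qquad X(t)=\int_0^t\tau(u)\,du .$$
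Each hypothesis has a weight $w_j$, constant on each step, and is *active* while $w_j>0$. The control law is
$$x=\Big(\sum_jw_jW_j\Big)^{-1}\sum_jw_jW_j\Psi_j,\qquad \tau=\dot x+U\frac{x-X}{|x-X|}. \tag{4}$$
Here $\dot x$ is taken inside the steps, and the last term is zero when $X=x$. Thus $X$ follows $x$, and removes each jump of $x$ at speed $U$.

The prediction of hypothesis $j$ is $b_j=W_j(x-\Psi_j)$. By construction,
$$\sum_jw_jb_j=0. \tag{5}$$

The velocity part of (2) is $z_2=e+\varepsilon B_2$. The controller can therefore form
$$dy=dz_2+z_2\,dt=\tilde s\,dt+\varepsilon\,dB_2,\qquad \tilde s=s+\varepsilon B_2 .$$
At the end of step $l$, the active weights are adapted by
$$w_j\leftarrow w_j(1+\gamma_j),\qquad \gamma_j=\varepsilon^{-2}\int_{lh}^{(l+1)h}b_j^\top dy. \tag{6}$$
The integral is defined pathwise by parts. By (5), this update preserves the sum of the weights on every sample path.

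**Algorithm 1.**

*Offline:* Build the hypotheses and give them equal weights with sum one.

*Online, on each step $l$:*

1. Apply (4).
2. At the end of the step, stop if some active hypothesis has $|\gamma_j|>1/2$. Otherwise apply (6).
3. Set $w_j=0$ if $\|b_j\|^2_{(l+1)h}>4E$. Stop if no hypothesis remains active.

Stopping sets all weights and the input to zero.

### B. Optimal Error and Its Dependence on the Dwell Time

**Theorem 1.** Consider (1)–(2) with the random instants of Section II-B. Assume Properties 1–3 and $N-1\le K\le\varepsilon^{-\beta}$ for a fixed $\beta\in(0,2/3)$.

(i) The optimal error of blind controllers is
$$J^*_{\rm blind}=2\varepsilon^2\Big(D\ln\frac1\varepsilon+K\ln\frac{\vartheta^{3/2}}\varepsilon\Big).$$

(ii) If $K$ is fixed and $D\ge1$, the optimal error of informed controllers is
$$J^*_{\rm inf}=2\varepsilon^2D\ln\frac1\varepsilon .$$

(iii) If $K\to\infty$, informed controllers attain $\delta J^*_{\rm blind}$ for every $\delta>0$.

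Algorithm 1 gives all the attainability statements. For fixed $K$ it does so with $|\tau|\le C\ln^6(1/\varepsilon)$.

When $D=0$, an informed controller has zero error with $\tau=f_\sigma$. The next theorem treats the opposite extreme, in which the disturbances are arbitrary bounded signals, as in [1].

**Theorem 2.** In the same setting, let $K$ be fixed and let $\mathcal P$ consist of all plants satisfying Properties 1–2 with the given bounds. There are constants $c,C>0$ such that $C\varepsilon^{4/3}$ is attainable by blind controllers and $c\varepsilon^{4/3}$ is unattainable even by informed controllers.

*Proof:* See the Appendix for both theorems.

**Remark 2 (Role of the dwell time).** When $K\to\infty$ in Theorem 1, the optimal blind error per unit time is asymptotic to
$$\frac{2\varepsilon^2}{\vartheta}\ln\frac{\vartheta^{3/2}}{\varepsilon}.$$
This relation between noise, dwell time and accuracy contains no masses, payload sizes or gains. It applies even when every regime is known exactly.

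**Remark 3 (Other switching laws).** Both theorems assert that certain probabilities tend to zero. They therefore hold for any law of the instants whose density relative to the uniform law is bounded independently of $\varepsilon$. For fixed $K$, this includes conditioning on any ADT or minimum dwell-time constraint of positive probability.

## IV. Example and Analysis

### A. Pick-and-Place Scenario

Take the sequence used in [1], in which three payloads are picked up and released in turn. Then $K=6$, and we number the seven phases as regimes. Suppose that the force for unloaded flight is known. Suppose also that each payload is a point mass whose mass lies in a known compact interval of positive numbers.

A payload of mass $m_L$ adds the force
$$m_L\,G(\chi_d)^\top(\ddot r_d-\mathbf g),$$
where $G$ is the gripper Jacobian, $r_d$ is the gripper reference and $\mathbf g$ is the gravitational acceleration. The block of $G$ belonging to the vehicle position is the identity. So this force never vanishes, provided that the gripper reference is never in free fall. Property 3 then holds with $D=3$, or with $D=1$ if the payloads are known to be identical.

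Theorem 1 gives the following optimal errors, in units of $2\varepsilon^2\ln(1/\varepsilon)$.

| Payload masses | Informed | Blind |
|---|---|---|
| Three unrelated unknown masses | 3 | 9 |
| One recurring unknown mass | 1 | 7 |
| Known masses | 0 | 6 |

In the first row, the switching signal lowers the best possible RMS error by a factor $\sqrt3$. The second row shows the separate benefit of knowing that a payload recurs. Further uncertainty in the inertial couplings changes no entry, as long as it leaves $\mathcal F$ unchanged.

### B. Scope of the Results

The results are asymptotic and hold in probability. They do not cover every switching signal, and they give no stability guarantee on the exceptional event. Underactuation, saturation and an independent accelerometer are outside the model. Any causal processing of (2), including numerical differentiation, is covered.

Algorithm 1 uses up to $\exp(H+o(H))$ hypotheses. It shows that the limits can be approached, and is not proposed for onboard use. No experiments are reported.

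## V. Conclusion

For fully actuated switched EL systems with a finite-dimensional nondegenerate force family and randomly timed transitions, we found the optimal small-noise tracking error under hidden switching. With a fixed number of transitions, each unknown force parameter and each hidden instant costs $2\varepsilon^2\ln(1/\varepsilon)$ to leading order. Observing the switching signal removes the cost of the instants. Unknown inertial couplings affect the leading term only through the force needed along the reference. Whether the same constants hold for an underactuated vehicle remains open.

## VI. Appendix: Proofs of Theorems 1 and 2

Sections A–D use only Properties 1–2 and (3). Write $M=M_{\sigma(t)}(\chi(t))$ and
$$\Phi(t)=\int_0^tf_{\sigma(u)}(u)\,du,\qquad \rho=Ms-X+\Phi. \tag{7}$$
For small $\varepsilon$, the definitions and (3) give
$$h\le a\le\frac1\omega,\qquad a^2h\le\frac{\varepsilon^2}{L^{4}},\qquad \frac Th\le\varepsilon^{-3},\qquad \varepsilon\omega=o(\sqrt E),\qquad \ln|\mathcal V|\le C\omega^3K\le\frac{CH}\omega. \tag{8}$$
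The logarithm of the number of tables is at most $C\omega\ln\omega=o(H)$.

### A. Two Facts Valid for Every Controller

**Lemma 1.** We have $\|s\|_t^2=\|\xi\|_t^2+|e(t)|^2$ and $\rho(0)=0$. If $\|\xi\|_t\le1$, the variation of $\rho$ on $[0,t]$ is at most
$$C\Big(\|\xi\|_t+\sum_{t_k\le t}|\xi(t_k^-)|\Big).$$

*Proof:* The first identity follows by integrating $2e^\top\dot e$. Between switches, (1) gives
$$\dot\rho=\dot Ms+M\dot e+f_\sigma-\big(M\ddot\chi_d+\boldsymbol C_\sigma\dot\chi+g_\sigma+d_\sigma\big).$$
The bracket equals $f_\sigma$ when $\xi=0$, so Property 2 gives $|\dot\rho|\le C(|\xi|+|\xi|^2)$. At $t_k$, only the term $Ms$ in (7) jumps, and it jumps by at most $C|\xi(t_k^-)|$. ∎

The next lemma says that a causal controller cannot aim its error at the switching instants.

**Lemma 2.** For $E',\Delta>0$, let $\bar\xi(t)=|\xi(t^-)|\,\mathbf 1\{\|\xi\|_t^2\le E'\}$, with $\bar\xi=0$ for $t\le0$. Then
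$$\mathbb E\sum_k\bar\xi(t_k)\le K\sqrt{E'/T},\qquad \mathbb E\sum_k\int_{t_k-\Delta}^{t_k}\bar\xi^2\le\frac{K\Delta E'}T .$$

*Proof:* Let $u_1,\dots,u_K$ be the unordered instants. Let $\bar\xi^{(k)}$ be the process obtained when $u_k$ is replaced by $T$. It is independent of $u_k$, and by causality it equals $\bar\xi$ up to time $u_k$. Also $\|\bar\xi^{(k)}\|^2\le E'$. Average over the uniform variable $u_k$, use the Cauchy–Schwarz inequality for the first bound, and sum over $k$. ∎

### B. Behaviour of the Control Law

**Lemma 3.** On every sample path, $|\tau|\le CU$. If $j$ is active on $[0,t)$, then on that interval $b_j$ is $C$-Lipschitz inside each step, and
$$|b_j|+|X-x|\le Ca,\qquad \|b_j\|_t^2\le5E,\qquad \|X-x\|_t^2\le CE/L .$$

*Proof:* The forces in $\mathcal F$ are uniformly bounded. Hence $\Psi_j$, $x$ and $b_j$ are $C$-Lipschitz inside each step. Since $U\ge1$, this also gives $|\tau|\le CU$.

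Let $j,j'$ be active on step $l$. The discard rule gives $\|\Psi_j-\Psi_{j'}\|^2_{lh}\le CE$. This difference is the sum of a $C$-Lipschitz function $\psi$ with $\psi(0)=0$ and a function bounded by $2R$.

If $|\psi(lh)|\ge8R$, the difference is at least $|\psi(lh)|/4$ in norm on a subinterval of $[0,lh]$ of length $c|\psi(lh)|$. In that case $|\psi(lh)|^3\le CE$. In either case, $|\Psi_j-\Psi_{j'}|\le Ca$ throughout step $l$. Formula (4) now gives $|b_j|\le Ca$, and so $\|b_j\|_t^2\le4E+Ca^2h\le5E$.

Let $\Delta x_l$ and $\Delta v_l$ be the jumps at $lh$ of $x$ and of the offset of $j$. Then
$$|\Delta x_l|\le\overline m\big(|b_j(lh)|+|b_j(lh^-)|\big)+|\Delta v_l|\le Ca .$$
This jump is removed in time at most $Ca/U<h$. It contributes at most $|\Delta x_l|^3/(3U)$ to $\|X-x\|_t^2$.

If $|b_j|$ has the value $r$ at either end of a step, the Lipschitz bound gives
$$\int_{\rm step}|b_j|^2\ge cr^2\min(h,r)\ge cr^3h/a.$$
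Summing over the steps on which $j$ is active, we obtain
$$\|X-x\|_t^2\le\frac CU\Big(\frac ahE+R^3\Big)\le\frac{CE}L .\qquad∎$$

### C. Upper Bound

**Proposition 1.** Assume (3), $\ln|\mathcal F'|+\ln|\Sigma|\le H$, and
$$\theta:=\frac{4\sqrt T\,K\eta}{\underline m\sqrt E}\le\frac1{10}.$$
Then Algorithm 1 gives $\|\xi\|^2\le(2+\theta^2+o(1))E$ with probability $1-o(1)$, uniformly over $\mathcal P$.

*Proof:* Fix a plant, with force tuple $f$, and make three choices:

- take $f'\in\mathcal F'$ within $\eta$ of $f$;
- obtain $\sigma'$ by rounding the true instants down to the grid in the blind case, and take $\sigma'=\sigma$ in the informed case;
- for regime $i$ and the block starting at $u$, take a table entry within $1/\omega$ of $M_i(\chi_d(u))^{-1}$.

The $|\mathcal V|$ hypotheses with these three items are called *candidates*. Let $t^*$ be the largest $t\le T$ with $\|s\|_t^2\le4E$, and let $Z=\bigcup_k[t_k-\sqrt E,t_k)$.

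**Step 1: An event of probability $1-o(1)$.** By Lemma 1, $\|\xi\|^2_{t^*}\le4E$. By Lemma 2, Markov's inequality and (3), with probability $1-o(1)$,
$$\sum_{t_k\le t^*}|\xi(t_k^-)|\le\omega K\sqrt E,\qquad \int_{Z\cap[0,t^*]}|\xi|^2\le\frac E\omega. \tag{9}$$
By Gaussian tail bounds and $T/h\le\varepsilon^{-3}$, with probability $1-o(1)$,
$$\sup_t|B_2(t)|\le\omega,\qquad |B_2(t)-B_2(lh)|\le L\sqrt h\ \text{ on every step }l. \tag{10}$$

Now condition on the instants and fix a candidate $j$. On step $l$, put
$$\mu_l=\varepsilon^{-1}\int_{\rm step} b_j^\top dB_2,\qquad q_l=\varepsilon^{-2}\int_{\rm step}|b_j|^2,$$
with both set to zero once $j$ is inactive. The function $b_j$ on step $l$ is determined at time $lh$. So, given the past, $\mu_l$ is centred Gaussian with variance $q_l$. Lemma 3 gives $q_l\le CL^{-4}$ and $\sum q_l\le5H$.

For $q\le1/4$ we have $(1-2q)^{-1/2}\le\exp(q+2q^2)$. Hence the processes
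$$\exp\sum_l\big(-\lambda\mu_l-\lambda^2q_l/2\big),\qquad \exp\sum_l\big(\mu_l^2-q_l-2q_l^2\big),$$
formed with partial sums, are positive supermartingales. Take $\nu=H\omega^{-1/3}$ and $\lambda=\nu/(5H)$. By the maximal inequality, all partial sums satisfy
$$\sum\mu_l\ge-\nu,\qquad \sum\mu_l^2\le\sum(q_l+2q_l^2)+\nu, \tag{11}$$
except with probability at most $2\exp(-H\omega^{-2/3}/10)$.

Since $\ln|\mathcal V|\le CH/\omega$, (11) holds for all candidates at once with probability $1-o(1)$. From now on, fix a sample path on which (9)–(11) hold.

**Step 2: One candidate predicts $s$.** Put
$$\phi(t)=\int_0^t\big(f'_\sigma-f'_{\sigma'}\big)-\rho(\min(t,t^*)).$$
The signals $\sigma$ and $\sigma'$ differ only on $Z$. By Lemma 1 and (9), the variation of $\phi$ is at most $C\omega K\sqrt E\le R$.

Holding $\phi$ constant on each step changes it by at most $R\sqrt h\le\varepsilon$ in $L^2$. So some $v\in\mathcal V$ satisfies $\|v-\phi\|=o(\sqrt E)$. Let $j$ be the candidate with this offset. It is chosen in hindsight, which is allowed because (11) holds for all candidates.

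Let $t^\dagger$ be the smaller of $t^*$ and the time at which $j$ becomes inactive. On $[0,t^\dagger)$, (7) gives
$$Ms=W_j^{-1}b_j+\zeta,\qquad \zeta=(X-x)+(v-\phi)+\int_0^t(f'_\sigma-f_\sigma).$$
The last integral is at most $2(K+1)\eta\le4K\eta$ in norm. By Lemma 3, it follows that on $[0,t^\dagger)$
$$|s|\le Ca,\qquad s-b_j=(I-W_jM)s+W_j\zeta. \tag{12}$$

We bound $(I-W_jM)s$ on three sets. Let $Z'=\bigcup_k[t_k,t_k+h)$.

- If $t$ lies in step $l$ and outside $Z\cup Z'$, then $\sigma'(lh)=\sigma(t)$. Also $|e|\le2\sqrt E$ by Lemma 1. Hence $|I-W_jM|\le C/\omega$.
- On $Z$, the integral of $|s|^2$ is $o(E)$ by (9).
- On $Z'$, that integral is at most $CKa^2h=o(E)$ by (12), (8) and (3).

Thus $\|(I-W_jM)s\|_{t^\dagger}=o(\sqrt E)$. Lemma 3 bounds $X-x$, and (10) gives $\|\tilde s-s\|=o(\sqrt E)$. Therefore
$$\|\tilde s-b_j\|_{t^\dagger}\le(\theta+o(1))\sqrt E. \tag{13}$$

**Step 3: Bounded weights force a small error.** Let $l^*=\lfloor t^\dagger/h\rfloor$. On each step $l<l^*$, (10) and (12) bound the oscillation of $y$ by $C\varepsilon L\sqrt h$. Integrating by parts and using Lemma 3, every active hypothesis $j'$ satisfies
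$$|\gamma_{j'}|\le CaL\sqrt h/\varepsilon\le C/L .$$
So the test $|\gamma_{j'}|>1/2$ is not triggered on these steps. The weights stay nonnegative, and by (5) their sum stays at most one.

The initial weights are at least $\exp(-H-o(H))$. Writing $\gamma_l$ for the update of $j$ on step $l$, we get
$$\sum_{l<l^*}\ln(1+\gamma_l)\le H+o(H). \tag{14}$$

We have $\gamma_l=\alpha_l+\mu_l$, where $\alpha_l=\varepsilon^{-2}\int_{\rm step}b_j^\top\tilde s$. The Cauchy–Schwarz inequality and $|\tilde s|\le Ca$ give $\alpha_l^2\le CL^{-4}q_l$. With (11), this yields
$$\sum\gamma_l^2\le\sum q_l+o(H).$$
Insert $\ln(1+\gamma)\ge\gamma-\gamma^2/2-|\gamma|^3$ into (14) and use (11) again. This gives $\sum(\alpha_l-q_l/2)\le H+o(H)$. Multiplying by $2\varepsilon^2$,
$$\|\tilde s\|^2_{l^*h}-\|\tilde s-b_j\|^2_{l^*h}\le(2+o(1))E .$$
Together with (13) and $\theta\le1/10$, this shows that
$$\|s\|^2_{l^*h}\le(2+\theta^2+o(1))E\le3E,\qquad \|b_j\|^2_{l^*h}\le3E. \tag{15}$$

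**Step 4: The estimate reaches time $T$.** Suppose that $l^*h<T$. By Step 3, $j$ is not discarded and the controller does not stop at time $l^*h$. So $j$ is active on step $l^*$, which forces $t^\dagger=t^*<(l^*+1)h\le T$.

Then (12) and (15) give $\|s\|^2_{t^*}\le3E+Ca^2h<4E$. This contradicts the definition of $t^*$. Hence $l^*h=T$, and the claim follows from (15) and $\|\xi\|\le\|s\|$. ∎

### D. Lower Bound

Draw a plant uniformly from a finite subset of $\mathcal P$, independently of the noise and of the instants $\mathbf t=(t_1,\dots,t_K)$. The plant and the instants together form the *scenario* $S$.

**Proposition 2.** Assume (3), fix $\delta>0$, and put $r=(2\overline m+1)\sqrt E$. Suppose that a set $\mathcal T$ of instant vectors satisfies
$$\Pr\big(\mathbf t\in\mathcal T,\ \|\Phi-\psi\|\le r\big)\le\exp(-(1+\delta)H)\quad\text{for all }\psi\in L^2. \tag{16}$$
Then, uniformly over blind controllers,
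$$\Pr(\|\xi\|^2\le2E)\le\Pr(\mathbf t\notin\mathcal T)+o(1).$$
The same holds for informed controllers if (16) holds conditionally on $\mathbf t$.

*Proof:* A scenario and a path $z$ determine the input, and hence $\xi$. Let $A_S$ be the set of paths for which
$$\|\xi\|^2\le2E,\qquad \sum_k|\xi(t_k^-)|\le\omega K\sqrt E .$$
By Lemma 2, $\Pr(\|\xi\|^2\le2E)\le\Pr(z\in A_S)+C/\omega$.

We first show that one path can serve only a few scenarios. If $z\in A_S$, then $\rho\in BV(R)$ by Lemma 1, and $\|Ms\|\le2\overline m\sqrt E$. Take a $\sqrt E$-net of $BV(R)$ with $\exp(o(H))$ elements. By (7), $\|\Phi-X-v\|\le r$ for some $v$ in this net.

For a blind controller, $X$ depends only on $z$. For an informed one, it depends only on $z$ and $\mathbf t$. In either case (16) gives, for every fixed path $z$,
$$\Pr\nolimits_S\big(\mathbf t\in\mathcal T,\ z\in A_S\big)\le\exp\big(-(1+\delta)H+o(H)\big). \tag{17}$$

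Next we compare the measurements with pure noise. Fix $S$ and put
$$\xi'(t)=\xi(t)\,\mathbf 1\{\|\xi\|_t^2\le2E\},\qquad z'(t)=\int_0^t\xi'+\varepsilon B(t),$$
$$\ln\Lambda=\frac1\varepsilon\int_0^T\xi'^\top dB+\frac{\|\xi'\|^2}{2\varepsilon^2}.$$
Since $\|\xi'\|^2\le2E$, Girsanov's theorem applies. Under the measure with density $\Lambda^{-1}$, the path $z'$ has the law $P_0$ of $\varepsilon B$.

The first term of $\ln\Lambda$ is centred with variance at most $2H$, and the second is at most $H$. Moreover $z'=z$ whenever $z\in A_S$. Split according to whether $\ln\Lambda\le(1+\delta/2)H$, and apply Chebyshev's inequality:
$$\Pr(z\in A_S\mid S)\le\exp\big((1+\delta/2)H\big)P_0(A_S)+\frac8{\delta^2H}.$$
Multiply by $\mathbf 1\{\mathbf t\in\mathcal T\}$ and average over $S$. By Fubini's theorem and (17), the result is at most $\exp(-\delta H/2+o(H))+8/(\delta^2H)$, which tends to zero. ∎

### E. Proof of Theorem 1

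In parts (i) and (ii), write the claimed optimal error as $2\varepsilon^2H^*$. In both cases $cKL\le H^*\le CKL$. Since $\beta<2/3$, condition (3) holds whenever $H$ is a fixed positive multiple of $H^*$.

**1) Attainability.** Take $\eta=\varepsilon/K$. Then $\theta\to0$, and we can choose the net so that $\ln|\mathcal F'|\le D\ln(K/\varepsilon)+C$.

In the blind case the grid has at most $T/\sqrt E+1$ points. Counting multisets of size $K$, and using $E\ge\kappa\varepsilon^2LT/\vartheta$, gives
$$\ln|\Sigma|\le K\ln\frac{C\vartheta}{\sqrt E}\le K\ln\frac{\vartheta^{3/2}}\varepsilon$$
for small $\varepsilon$. In the informed case $|\Sigma|=1$.

Since $D\ln K=o(H^*)$, Proposition 1 applies with $H=(1+\delta/2)H^*$. This proves attainability in (i) and (ii).

For (iii), take $H=\delta J^*_{\rm blind}/(3\varepsilon^2)$. This exceeds $\ln|\mathcal F'|=O(L)$ because $K\to\infty$, so Proposition 1 applies again.

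For fixed $K$ we have $a\le CE^{1/3}$. Hence $U\le CL^5a^3/\varepsilon^2\le CL^6$, which is the input bound.

**2) Unattainability.** Take $H=(1-\delta)H^*$. By passing to subsequences, we may assume that $K$ is fixed or that $K\to\infty$.

Divide $[0,T]$ into $pK$ cells of length $\Delta=\vartheta/p$, where $p$ is a large fixed integer. Call an instant *isolated* if it is alone in its cell and both neighbouring cells exist and are empty. A given unordered instant fails to be isolated with probability at most $3/p$.

Let $\mathcal T$ be the event that at least $(1-p^{-1/2})K$ instants are isolated. By Markov's inequality,
$$\Pr(\mathbf t\notin\mathcal T)\le3p^{-1/2}.$$
Condition on the number of instants in each cell, with $\mathbf t\in\mathcal T$. The isolated instants are then independent and uniform in their cells, and the regime on each empty cell is fixed.

For large $p$, Property 3(b) and the compactness of $\mathcal F$ give
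$$\Big|\int_t^{t'}(f_{i'}-f_i)\Big|\ge c|t-t'| \tag{18}$$
whenever $t,t'$ lie in one cell and regime $i'$ follows regime $i$.

Consider two scenarios with the given cell counts, whose impulses $\Phi,\Phi'$ both lie within $r$ of the same $\psi$. Then $\|\Phi-\Phi'\|\le2r$.

*Case (i): $K$ is fixed.* Take $p>K^2$, so that every instant is isolated. Each regime then occupies at least one empty cell.

On an empty cell in regime $i$, the difference $\Phi-\Phi'$ is a constant vector plus a primitive of $f_i-f_i'$. The pairs formed by this constant and $f_i-f_i'$ span a finite-dimensional space. By Property 3(a) and convexity, the $L^2$ norm on the cell is a norm on that space. Equivalence of norms gives a constant $C_1$ such that
$$\sup_t|f-f'|\le C_1r,\qquad |\Phi-\Phi'|\le C_1r\ \text{ on the empty cells}.$$

Choose at least $cr^{-D}$ plants whose force tuples are more than $C_1r$ apart in the supremum norm. Among these plants, the two scenarios must have $f=f'$. Applying (18) across each occupied cell then gives $|t_k-t_k'|\le Cr$.

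So the probability in (16) is at most $Cr^{D+K}$. Conditionally on $\mathbf t$, it is at most $Cr^D$. Since $\ln(1/r)=(1-o(1))L$, these bounds equal $\exp(-(1-o(1))H^*)$ in the blind and informed cases respectively.

*Case (ii): $K\to\infty$.* Use a single plant. Let $t_k$ be isolated, and let $t$ lie in the cell to its left. The increment $\Phi(t+2\Delta)-\Phi(t)$ depends on the instants only through $t_k$. By (18),
$$c\,\Delta\,|t_k-t_k'|^2\le\int_{\text{two neighbouring cells}}|\Phi-\Phi'|^2 .$$
Each cell is a neighbour of at most two isolated instants. Hence the vector of the $K'\ge(1-p^{-1/2})K$ isolated instants lies in a Euclidean ball of radius $Cr/\sqrt\Delta$.

The unit ball of $\mathbb R^{K'}$ has volume at most $(C/\sqrt{K'})^{K'}$. So the conditional probability is at most
$$\Big(\frac{Cr}{\Delta^{3/2}\sqrt{K'}}\Big)^{K'}\le\Big(\frac{Cr}\vartheta\Big)^{K'},$$
where the last constant depends on $p$. Here $\ln(\vartheta/r)=(1-o(1))\ln(\vartheta^{3/2}/\varepsilon)$, and $DL=o(H^*)$. The probability in (16) is therefore at most $\exp(-(1-p^{-1/2}-o(1))H^*)$.

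*Conclusion of both cases.* We have $(1+\delta)H=(1-\delta^2)H^*$. So (16) holds for large $p$ and small $\varepsilon$. By Proposition 2, every controller of the relevant type has a plant for which
$$\Pr\big(\|\xi\|^2\le(1-\delta)\,2\varepsilon^2H^*\big)\le3p^{-1/2}+o(1).$$
Since $p$ is arbitrarily large, this budget is unattainable. ∎

### F. Proof of Theorem 2

Take $H=A\varepsilon^{-2/3}$ with a constant $A>0$, so that $E=A\varepsilon^{4/3}$ and (3) holds.

For the upper bound, take $\eta=\varepsilon^{2/3}$. The primitives of the forces are uniformly bounded and Lipschitz. Such a class has an $\eta$-net in the supremum norm with at most $\exp(C/\eta)$ elements [19, Thm. 2.7.1]. Also $\ln|\Sigma|=O(L)$ and $\theta=C/\sqrt A$. Proposition 1 applies when $A$ is large.

For the lower bound, fix $M_i,\boldsymbol C_i,g_i,\Gamma_i$ and use one disturbance $d$ in all regimes. Let its primitive consist of triangular bumps of slope $\bar c$ and either sign, in a fixed direction, each of width a large constant times $r$.

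The Gilbert–Varshamov bound provides $\exp(c/r)$ sign patterns that differ pairwise in at least one eighth of the positions. Their primitives are more than $2r$ apart in $L^2$. Given the instants, a ball of radius $r$ therefore contains at most one of the resulting impulses $\Phi$.

For small $A$ we have $c/r\ge2H$. Proposition 2 then applies to informed controllers, with $\delta=1$ and no restriction on the instants. ∎
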